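# Anonymous vs. Oblivious Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n\times m$ matrix is known in advance, but its rows are handed out to $n$ users by a hidden random permutation. An *anonymous* algorithm queries entries in any order and may use the answers of one user to rule out rows for another. An *oblivious* algorithm runs one decision tree on every user. The two were known to be equally powerful, up to a constant, for finding a 1-entry in every row. We prove this for every task in which each user needs a certificate in its own row. For learning the matrix, we show that the equivalence fails and determine by how much: the worst-case gap is $\Theta(\log n/\log\log n)$. More precisely, it is $\Theta(\log q/\log\log q)$, where $q$ is the minimum of the number of distinct rows, the largest multiplicity of a row, and $\log m$. In particular, the gap is constant when the rows are distinct.

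## 1 Introduction

A competitive analysis needs a benchmark. In recommendation and active learning, an algorithm that knows the whole input is too strong to serve as one. Uitto and Wattenhofer [19] asked how much a benchmark may know, and proposed to give it the preference matrix with the rows shuffled. They considered the task of finding one liked item per user, and showed that the greedy ordering for Min Sum Set Cover (**mssc**) is a 20-approximation of this *anonymous* benchmark. A fixed ordering is *oblivious*: it uses the distribution of the rows, but never draws conclusions about one user from the answers of another.

The benchmark makes sense for any task. A user may want ten good items, or one from each genre, or we may want to learn all of its preferences. The analysis in [19] measures progress by the popularity of an item and relies on a single answer satisfying a user, so it does not apply to these tasks. Is a shuffled copy of the input ever worth much more than the distribution of its rows?

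The answer depends on whether a user can be finished by elimination. We call the ratio of the optimal oblivious cost to the optimal anonymous cost the *gap*.

- If each user must be certified by its own answers, the gap is at most 32, for every matrix and every family of certificates (Theorem 1).
- If the task is to learn the matrix, the worst-case gap is $\Theta(\log n/\log\log n)$ (Theorems 2 and 3). A large gap requires many distinct rows, a row with many copies, and exponentially many items. The bound is tight in each of these parameters.
- If the task is to compute an arbitrary function of each row, the gap is $O(\log n)$ (Theorem 4). This is tight up to a factor $O(\log\log n)$, which we leave open.

Consequently, for every certified task, an approximation ratio or competitive ratio against the best single decision tree also holds against the anonymous optimum, up to a factor of 32. Our bounds concern queries and not computation. We have not optimized the constants, and for the particular task of [19] their constant is smaller.

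The hardest result is the upper bound for learning. Independent repetitions of an anonymous algorithm naturally give a factor $\log n$. To save the factor $\log\log n$, we couple the repetitions so that one batch rules out the rows that the other batch misses.

## 2 Related Work

The closest work is [19]. It builds on the analysis of the greedy algorithm for **mssc** by Feige, Lovász, and Tetali [9], and on an earlier comparison of the oblivious benchmark with algorithms that know nothing about the matrix [18]. Learning a whole preference matrix was studied by Goldman, Rivest, and Schapire [10] and by Alon et al. [2]. Dasgupta, Lee, and Long [7] studied how to match a single user to one of a known list of tastes.

Benchmarks that know the input up to relabeling also appear in the order-oblivious instance optimality of Afshani, Barbay, and Chan [1] and in the unlabeled certificates of Grossman, Komargodski, and Naor [12]. In statistics, our two models correspond to the permutation-invariant and the separable oracle of compound decision theory. These were compared by Greenshtein and Ritov [11] and by Han and Niles-Weed [13]. There the observations are given and one compares estimation risks, whereas our algorithms choose their observations.

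Our upper bounds are direct sum theorems for inputs drawn without replacement. For independent inputs, such theorems are known in strong forms [4, 5, 14]. The basic proof embeds one real input among simulated ones. This is not available here, because the other $n-1$ rows determine the last one.

Several of our tools are borrowed. Lemma 1 combines the martingale proof of direct product theorems by Drucker [8], which builds on Shaltiel [17], with the standard comparison between a permutation and independent samples [6]. Lemma 3 is a standard swapping argument, and a related one appears in [19]. The coupling in Lemma 6 was suggested by the theory of spread measures [3]; see Li [15] for recent coupling theorems in that area. Coupling two random sets one coordinate at a time is also a known device, used for example by Sawin [16]. Our proofs assume only the Chernoff bound and textbook facts about entropy, including Pinsker's inequality [6].

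## 3 Model

The input consists of known vectors $v_1,\dots,v_n\in\Sigma^m$ over a finite alphabet. We call the indices $x\in[n]$ *rows* and the coordinates *items*. A *class* is a maximal set of rows with the same vector. User $u$ *holds* row $\pi(u)$, where $\pi$ is a hidden, uniformly random permutation. A query $(u,b)$ returns $v_{\pi(u)}(b)$.

The *record* of a user is the set of pairs (item, answer) obtained from that user. A row is *consistent* with a record if its vector agrees with all of these pairs. We consider three kinds of tasks, none of which allows errors.

- A *certified task* is given by a family of records, called certificates, such that every row is consistent with at least one. In the end, the record of every user must contain a certificate.
- In a *classification task*, a function $f$ is given, and the algorithm must output $f(v_{\pi(u)})$ for every user $u$.
- The *learning task* is classification with $f(v)=v$.

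**Definition 1.** *$\mathrm{ANON}$ is the least expected number of queries of an adaptive algorithm for the task. $\mathrm{OBL}$ is the least total number of queries when one decision tree is applied to all users, and the output for a user, if any, depends only on the leaf it reaches.*

Clearly $\mathrm{ANON}\le\mathrm{OBL}$. If the certificates are the single 1-entries, then $\mathrm{ANON}$ is the benchmark of [19] and $\mathrm{OBL}$ is the optimum of **mssc**.

We may assume that no query is repeated. Since $\pi$ is random, we may also fix an optimal anonymous algorithm $A$ that is deterministic. Let $h_x$ be the final record of the holder of $x$ under $A$, and let $w_x=\mathbb E|h_x|$. Then
$$\mathrm{ANON}=\sum_x w_x .$$
For a decision tree $T$, we write $T(x)$ for the record it produces on row $x$. Entropies use natural logarithms, and all constants hidden in asymptotic notation are absolute.

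## 4 Certified Tasks

We turn $A$ into a decision tree in two steps. The first extracts a tree that succeeds on a constant fraction of any given set of rows. The second concatenates such trees. Both steps work for all three kinds of tasks.

### 4.1 Extracting a Tree

Let $R$ be a set of $r\ge1$ rows, and fix the holders of all rows outside $R$. The remaining $r$ users hold $R$ in uniformly random order. By answering all other queries internally, $A$ becomes a deterministic algorithm $A_R$ on these users.

We also run $A_R$ on the *independent input*, where each of the $r$ users receives an independent uniform row of $R$. We stop it if the answers fit no permutation. This input has two useful properties.

1. Given the answers so far, the rows of the users are independent, and each is uniform among the rows of $R$ consistent with its record. Indeed, the inputs leading to a given execution form a product set.
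2. The input is a permutation of $R$ with probability $r!/r^r\ge e^{-r}$, and conditioned on this event it is a uniform permutation.

**Lemma 1.** *Let $\mathcal H$ be a set of pairs $(h,x)$, where $x\in R$ and $h$ is a record with $|h|\le t$. Let*
$$\alpha=\frac1r\sum_{x\in R}\mathbb P[(h_x,x)\in\mathcal H].$$
*Let $p$ be the largest fraction of rows $x\in R$ with $(T(x),x)\in\mathcal H$, over all trees $T$ of depth at most $t$. If $\alpha\ge3/4$, then $p\ge1/8$. If $\alpha\ge1/6$, then $p\ge(2e)^{-6}$.*

*Proof.* A user *succeeds* if its final record and its row form a pair in $\mathcal H$. Let $X$ be the number of successes among the $r$ users, and let $\lambda\ge1$.

For a record $h$ consistent with some row of $R$, consider a single user who starts with $h$ and holds a uniform row of $R$ consistent with $h$. Let $\Phi(h)$ be its largest success probability over all decision trees, including the tree that stops at once. Since records longer than $t$ never succeed, $\Phi(\emptyset)=p$. By maximality, one further query cannot increase the expected value of $\Phi$.

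Run $A_R$ on the independent input and consider
$$\prod_u\bigl(1+(\lambda-1)\,\Phi(\text{current record of }u)\bigr).$$
A query changes one factor, so the product is a supermartingale by Property 1. By the same property, its final value is at least the conditional expectation of $\lambda^X$ given the execution. Hence $\mathbb E\lambda^X\le(1+(\lambda-1)p)^r$ on the independent input.

By Property 2, on a uniform permutation we have $\mathbb E\lambda^X\le e^r(1+(\lambda-1)p)^r$. Averaging over the holders of the rows outside $R$ and applying Jensen's inequality gives
$$\alpha\ln\lambda\le1+\ln\bigl(1+(\lambda-1)p\bigr).$$
For the first claim take $\lambda=21$ and note that $\frac34\ln21>1+\ln3.5$. For the second take $\lambda=(2e)^6$. □

### 4.2 Concatenating the Trees

**Lemma 2.** *Let $t(1)\ge\dots\ge t(n)\ge0$ and $c>0$. Suppose that trees are applied one after another, each to the rows that are still unfinished. Suppose also that whenever $r$ rows are unfinished, the next tree has depth at most $t(r)$ and finishes at least $cr$ of them. Then the total cost is at most $\frac1c\sum_{r=1}^n t(r)$.*

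*Proof.* Let $r_i$ rows be unfinished before the $i$-th tree. Its cost is at most
$$r_i\,t(r_i)\le\frac{r_i-r_{i+1}}{c}\,t(r_i)\le\frac1c\sum_{r=r_{i+1}+1}^{r_i}t(r).$$
Sum over $i$. □

**Theorem 1.** *For every matrix and every certified task, $\mathrm{OBL}\le32\cdot\mathrm{ANON}$.*

*Proof.* Let $F(t)=\sum_{x\in[n]}\mathbb P[|h_x|>t]$, so that $\sum_{t\ge0}F(t)=\mathrm{ANON}$. Let $t(r)$ be the least integer $t\ge0$ with $F(t)\le r/4$.

For any set $R$ of $r$ rows, let $\mathcal H$ consist of the pairs $(h,x)$ such that $h$ contains a certificate and $|h|\le t(r)$. Then $\alpha\ge3/4$, so by Lemma 1 some tree of depth at most $t(r)$ certifies at least $r/8$ rows of $R$. Moreover,
$$\sum_{r=1}^n t(r)=\sum_{t\ge0}\bigl|\{r\in[n]: r<4F(t)\}\bigr|\le4\cdot\mathrm{ANON}.$$
Now apply Lemma 2 with $c=1/8$. □

## 5 Learning the Matrix

When the task is learning, a record of $A$ need not identify its user. It may be consistent with many other rows, which $A$ has found elsewhere. A decision tree has to rule out all of these by itself. We start with a basic fact about a single pair of rows.

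**Lemma 3.** *In a classification task, let rows $x$ and $y$ require different outputs. In every execution, one of their holders is asked an item on which $v_x$ and $v_y$ differ. Moreover, $y$ is inconsistent with $h_x$ with probability at least $1/2$.*

*Proof.* Pair each permutation with the one that exchanges the holders of $x$ and $y$. The two executions agree until such a query is made. Since their outputs differ, it is made. It goes to the same user in both executions, and this user holds $x$ in exactly one of them. □

Until the end of Section 5.2, consider the learning task and fix a row $x$, its class $G$, and a nonempty set $B$ of at most $g=|G|$ rows outside $G$. A set of items *covers* a row $y$ if it contains an item on which $v_y$ and $v_x$ differ. Let $Q$ be the random set of items in $h_x$, and let $C_y$ be the event that $Q$ covers $y$. Write $w=w_x=\mathbb E|Q|$. By Lemma 3, $w\ge1/2$. Our aim is to cover $B$ with few items.

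### 5.1 Rows That Are Found Late

If $A$ finds the holder of $y$ late, then by that time it has tested almost every user against $y$, so $Q$ probably covers $y$. The next lemma rests on the observation that a small amount of information cannot predict which rows are found late.

**Lemma 4.** *Let $B'\subseteq B$ be nonempty and let $0<\gamma\le1$. Let $Y$ be a finite random variable, jointly distributed with $\pi$, such that $H(Y)\le\gamma|B'|$. Then there is a row $y\in B'$ such that every event $E$ determined by $Y$ satisfies*
$$\mathbb P[E]^2\le4\,\mathbb P[E\cap C_y]+8\gamma^{1/4}.$$

*Proof.* Fix $D\subseteq B'$ of size $d=\lceil\sqrt\gamma\,|B'|\rceil$. Call the holders of $G\cup D$ *free*. There are $N=g+d\le2g$ free users.

For the analysis, let $A$ query all remaining entries in a fixed order after it has stopped. These extra queries do not count toward $Q$. A user becomes *$y$-tested* when it is first asked an item on which $v_y$ and $v_x$ differ. For $y\in D$, list the free users in the order in which they become $y$-tested, and let $\rho_y\in[N]$ be the position of the holder of $y$.

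*The positions have high entropy.* Fix the holders of the rows outside $G\cup D$. We claim that $(\rho_y)_{y\in D}$ determines the holders of $D$.

To see this, replay the execution. The answers of users who are not free are known. Suppose that a free user $u$ is asked item $b$. For each $y\in D$ with $v_y(b)\ne v_x(b)$, the user $u$ is now $y$-tested, and its position in the list for $y$ is known from the queries so far. Comparing this position with $\rho_y$ tells us whether $u$ holds $y$. If $u$ holds such a row $y$, the answer is $v_y(b)$. Otherwise it is $v_x(b)$. The replay can therefore continue, and it eventually locates every row of $D$.

The holders of $D$ are uniform among $N!/g!\ge(g+1)^d$ possibilities. Thus $H((\rho_y)_{y\in D})\ge d\ln(g+1)$, and
$$\sum_{y\in D}H(\rho_y\mid Y)\ge d\ln(g+1)-\gamma|B'|.$$
Hence some $y\in D$ satisfies
$$\ln N-H(\rho_y\mid Y)\le\ln\frac{g+d}{g+1}+\frac{\gamma|B'|}{d}\le\frac{d-1}{g+1}+\sqrt\gamma\le2\sqrt\gamma .$$
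The left side is the relative entropy of $(\rho_y,Y)$ with respect to $(U,Y)$, where $U$ is uniform on $[N]$ and independent of $Y$. By Pinsker's inequality, these pairs have total variation distance at most $\tau=\gamma^{1/4}$.

*A late row is covered.* Fix the holders of all rows outside $G$. This determines the execution and $\rho_y$, while the holder of $x$ is still uniform among $g$ users. If $C_y$ fails, then the holder of $x$ is not $y$-tested when $A$ stops. By Lemma 3, the holder of $y$ is. So the holder of $x$ comes after position $\rho_y$, and
$$\mathbb P[\overline{C_y}\mid\rho_y]\le\min\Bigl\{1,\frac{N-\rho_y}{g}\Bigr\}\le\min\Bigl\{1,\frac{2(N-\rho_y)}{N}\Bigr\}.$$

Now let $E$ be determined by $Y$. Put $\beta=\mathbb P[E]/2$ and $a=\lceil\beta N\rceil$, and let $\Lambda$ be the event $N-\rho_y<a$. Comparing with $(U,Y)$ gives
$$\mathbb P[E\cap\Lambda]\ge\frac aN\cdot2\beta-\tau,\qquad \mathbb P[\Lambda\cap\overline{C_y}]\le\frac{a(a-1)}{N^2}+\tau .$$
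Therefore
$$\mathbb P[E\cap C_y]\ge\frac aN\Bigl(2\beta-\frac{a-1}N\Bigr)-2\tau\ge\beta^2-2\tau .\qquad\square$$

If there are few items, then $Q$ itself has small entropy. This gives the dependence on $m$.

**Lemma 5.** *Let $p_y=\mathbb P[\overline{C_y}]$. Then $\sum_{y\in B}p_y^{16}=O(w\ln(m+1))$.*

*Proof.* Listing $Q$ and appending a stop symbol is a prefix code over $m+1$ symbols. Hence $H(Q)\le I$, where $I=(w+1)\ln(m+1)$.

For $I\le j\le|B|$, let $B'$ consist of the $j$ rows with the largest $p_y$. Apply Lemma 4 with $Y=Q$ and $\gamma=I/j$. For the resulting row $y$, the event $E=\overline{C_y}$ gives $p_y^2\le8(I/j)^{1/4}$. So the $j$-th largest value of $p_y^{16}$ is at most $8^8(I/j)^2$. The terms with $j<I$ are at most 1 each. The sum is therefore $O(I)$, and the claim follows from $w\ge1/2$. □

### 5.2 Coupling the Executions

By Lemma 3, $J$ independent copies of $Q$ miss a given row with probability at most $2^{-J}$. Suitably dependent copies do much better, for all rows at once.

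**Lemma 6.** *There is an absolute constant $J_0$ with the following property. For every integer $J\ge J_0$, there are jointly distributed sets $Q_1,\dots,Q_{2J}$, each distributed as $Q$, such that every $y\in B$ is left uncovered by their union with probability at most $J^{-J/50}$.*

*Proof.* Set $\delta=J^{-1/20}$, $\kappa=\delta^{17}$, and $\gamma=2\sqrt\kappa$. For large $J$ we have $\delta\le1/3$, $\gamma\le1$, and $8\gamma^{1/4}\le5\delta^2$.

*Thinning.* For each $y\in B$, toss an independent coin that shows heads with probability $\kappa$. Let $\xi_y=1$ if $C_y$ occurs and the coin shows heads, and let $\xi_y=0$ otherwise. Then $H(\xi_y)\le\kappa\ln(e/\kappa)\le\gamma$.

*Ordering.* We order $B$ from back to front. If $B'$ is the set of rows not yet placed, apply Lemma 4 with $Y=(\xi_z)_{z\in B'}$ and put the resulting row last among $B'$. Write $\xi_{<y}$ for the bits of the rows before $y$. By construction, the inequality of Lemma 4 holds for every $y\in B$ and every event determined by $\xi_{<y}$.

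Call $y$ *stuck* if $\mathbb P[\xi_y=1\mid\xi_{<y}]<\kappa\delta^2$, and let $E$ be this event. The coin of $y$ is independent of $\pi$ and $\xi_{<y}$ jointly, so
$$\mathbb P[E\cap C_y]=\frac{\mathbb P[E\cap\{\xi_y=1\}]}{\kappa}\le\delta^2 .$$
It follows that $\mathbb P[E]^2\le9\delta^2$. Thus every row is stuck with probability at most $3\delta$.

*One batch.* A *batch* consists of $J$ independent copies of the vector $\xi$. It is *ready* for $y$ if $y$ is stuck in at most $J/2$ of the copies. This depends only on the bits before $y$, and it fails with probability at most
$$2^J(3\delta)^{J/2}=(12\delta)^{J/2}.$$
Given the earlier bits of a ready batch, its $J$ bits at $y$ are all zero with probability at most
$$(1-\delta^{19})^{J/2}\le e^{-1/(2\delta)}\le\tfrac12 .$$

*Two batches.* We generate two batches together, following the order of $B$. At row $y$, each batch draws its $J$ bits from their conditional distribution given its own earlier bits. If both batches are ready, we couple the two draws so that they are not both all zero. This is possible because two events of probability at most $1/2$ can be made disjoint. Otherwise we draw independently.

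Given the past of both batches, the distribution of the next bits of either batch is the correct one for its own past. Hence each batch, viewed alone, consists of $J$ independent copies of $\xi$. All $2J$ bits at $y$ are zero only if one of the batches is not ready. For large $J$, this has probability at most $2(12\delta)^{J/2}\le J^{-J/50}$.

Finally, for each of the $2J$ copies, draw $Q_i$ from the conditional distribution of $Q$ given that value of $\xi$. Then $Q_i$ is distributed as $Q$, and it covers every row whose bit in that copy is 1. □

Define the increasing function $L(q)=\ln(q+16)/\ln\ln(q+16)$ for $q\ge0$.

**Lemma 7.** *The set $B$ can be covered by $O(w\cdot L(q_B))$ items, where $q_B=\min\{|B|,\log_2m\}$.*

*Proof.* Let $J\ge J_0$ be the least integer with $J^{J/50}\ge q_B+1$. Then $J=O(L(q_B))$. Take the $2J$ sets of Lemma 6 and, independently, 16 independent copies of $Q$. The expected size of their union is at most $(2J+16)w$.

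By Lemma 5 and $w\ge1/2$, we have $\sum_{y\in B}p_y^{16}=O(w(q_B+1))$. So the expected number of uncovered rows is at most $J^{-J/50}\sum_y p_y^{16}=O(w)$. Add one item for each uncovered row. The result always covers $B$ and has expected size $O(Jw)$. □

### 5.3 Isolating a Class

Lemma 7 applies when a class is at least as large as the set of its competitors. We now show that $A$ brings most users within a constant factor of this situation. Let $g_x$ be the size of the class of $x$.

**Lemma 8.** *Let $R$ be a union of classes with $|R|=r$. For $x\in R$, let $S_x$ be the set of rows of $R$ consistent with $h_x$. In the learning task,*
$$\sum_{x\in R}\mathbb E\ln\frac{|S_x|}{g_x}\le r .$$

*Proof.* Fix the holders of the rows outside $R$. On a permutation, a complete execution of $A_R$ determines the vectors of all users, and conversely. So each possible execution has probability $P=\prod_G|G|!\,/\,r!$, where $G$ ranges over the classes in $R$.

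On the independent input, the same execution has probability $P'=\prod_{x\in R}(|S_x|/r)$. These numbers sum to at most 1 over the executions. By Jensen's inequality, $\mathbb E\ln(P'/P)\le0$ for a uniform permutation. Thus
$$\sum_{x\in R}\mathbb E\ln|S_x|\le\ln\frac{r^r}{r!}+\sum_G\ln|G|!\le r+\sum_{x\in R}\ln g_x .\qquad\square$$

**Theorem 2.** *Consider a matrix with $k$ classes, each of size at most $\Delta$, and let $q=\min\{k,\Delta,\log_2m\}$. For the learning task, $\mathrm{OBL}=O(L(q))\cdot\mathrm{ANON}$.*

*Proof.* We may assume $k\ge2$. Let $w^*(r)$ be the $\lceil r/12\rceil$-th largest of $w_1,\dots,w_n$. This function is nonincreasing, and $\sum_{r=1}^n w^*(r)\le12\cdot\mathrm{ANON}$.

Suppose that the set $R$ of unfinished rows is a union of classes, with $|R|=r$. Let $\mathcal H$ consist of the pairs $(h,x)$ with $x\in R$ such that

- $w_x\le w^*(r)$,
- $|h|\le12w^*(r)$, and
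- at most $e^{12}g_x$ rows of $R$ are consistent with $h$.

Consider $(h_x,x)$ for a uniform $x\in R$. The first condition fails with probability at most $1/12$. By Markov's inequality, the probability that the first holds and the second fails is at most $1/12$. Since $|S_x|\ge g_x$, Lemma 8 and Markov's inequality show that the third fails with probability at most $1/12$. By Lemma 1, some tree $T$ of depth at most $12w^*(r)$ has $(T(x),x)\in\mathcal H$ for at least $r/8$ rows $x\in R$.

For each leaf reached by such a row, choose one such row $x$. Let $G$ be its class and let $S$ be the set of rows of $R$ that reach the leaf, so that $|S|\le e^{12}|G|$. Take one representative of every other class in $S$, and split the representatives into at most $\lceil e^{12}\rceil$ sets of size at most $|G|$. Each set has size at most $\min\{k,\Delta\}$. By Lemma 7, a total of $O(L(q)\,w^*(r))$ items covers $S\setminus G$. Append these queries to the leaf. The rows of $G$ now reach a leaf that no other row of $R$ reaches, and we declare them finished.

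The extended tree has depth $O(L(q)\,w^*(r))$ and finishes at least $e^{-12}r/8$ rows. The unfinished rows again form a union of classes, and a user who proceeds to the next tree is known to hold one of them. Lemma 2 completes the proof. □

## 6 A Matching Lower Bound

This section shows that Theorem 2 is tight, even if all of its parameters are bounded simultaneously.

**Theorem 3.** *For every sufficiently large $q$, there is a binary matrix with at most $q$ rows and at most $2^q$ items for which the learning task has*
$$\mathrm{OBL}=\Omega\Bigl(\frac{\log q}{\log\log q}\Bigr)\cdot\mathrm{ANON}.$$
*The same holds for the task of deciding, for each user, whether it likes any item.*

The idea is that one pass over the users finds most of the rare rows, and a single item then tests for all rare rows that remain. A decision tree cannot choose this item, because it depends on the answers of the other users.

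*Proof.* Let $s\ge4$ be an integer. For every $K\subseteq[s^2]$ with $|K|=s$, create a *block* of $s^4$ *rare* rows. Let $M=\binom{s^2}{s}s^4$ be the number of rare rows. Add $M^2$ all-zero rows, so that $n=M^2+M$. A set of rare rows is *sparse* if it has at most $2s^3$ rows in each block. There are two kinds of items.

- For each $j\in[s^2]$, there is a *probe* $j$. The rows of block $K$ like it if and only if $j\notin K$.
- For each sparse set $X$, there is an item liked exactly by the rows of $X$. In particular, each rare row has a singleton item.

*The oblivious cost.* For either task, the path of the zero vector in a correct tree must contain a liked item of every rare row. Suppose that it has fewer than $s/2$ items. Its probes all lie in some set $K$ of size $s$, so no row of block $K$ likes them. Its other items are liked by fewer than $(s/2)\cdot2s^3=s^4$ rows of that block, a contradiction. Hence $\mathrm{OBL}\ge M^2s/2$.

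*The anonymous cost.* Whenever a user first answers 1, we identify it with at most $M$ singleton items. This costs at most $M^2$ queries in total.

First, ask every user an independent uniform probe. Let $X$ be the set of rare rows not identified after this pass. The algorithm knows $X$. If $X$ is sparse, ask every remaining user the item for $X$. Otherwise, partition the rare rows into $s$ sparse sets and ask every remaining user all $s$ corresponding items. In both cases all rare rows are found, and the other users hold the zero vector.

Each rare row lies in $X$ independently with probability $1/s$. By the Chernoff bound and a union bound over the blocks, $X$ fails to be sparse with probability at most $s^{2s}e^{-s^3/3}\le1/s$. Thus
$$\mathrm{ANON}\le M^2+n+n+\tfrac1s\cdot sn\le8M^2,$$
and the gap is at least $s/16$.

Finally, $n\le2s^{4s+8}$ and $m\le2^M+s^2\le2^n$. The largest $s$ with $2s^{4s+8}\le q$ is $\Omega(\log q/\log\log q)$. □

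Together, Theorems 2 and 3 show that the worst-case gap for learning is $\Theta(\log q/\log\log q)$ under any one of the restrictions $n\le q$, $k\le q$, $\Delta\le q$, and $m\le2^q$.

## 7 Classifying the Users

For an arbitrary function of the rows, the extraction lemma still gives a bound that nearly matches Theorem 3.

**Theorem 4.** *For every classification task with $n\ge2$, $\mathrm{OBL}=O(\log n)\cdot\mathrm{ANON}$.*

*Proof.* Two rows *conflict* if they require different outputs. Let $R$ be a set of $r$ rows that contains a conflict, and let $d$ be the number of its rows whose output differs from a most frequent output in $R$. Then $R$ has at most $2dr$ ordered conflicting pairs, and every row of $R$ conflicts with at least $d$ rows of $R$. Let $\bar w$ be the average of $w_x$ over $R$.

By Lemma 3, the record $h_x$ is inconsistent with at least half of the rows of $R$ that conflict with $x$, in expectation. So with probability at least $1/3$, it is inconsistent with at least a quarter of them. For a uniform $x\in R$, we also have $\mathbb P[|h_x|>6\bar w]\le1/6$.

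Apply Lemma 1 with $\alpha\ge1/6$. It gives a tree of depth at most $6\bar w$ in which at least $(2e)^{-6}r$ rows are each separated from at least $d/4$ conflicting rows. This tree separates a constant fraction of the conflicting pairs of $R$, at cost at most $6\sum_{x\in R}w_x$.

Start with $R=[n]$, and in each round apply the construction at every leaf that still contains a conflict. The leaves partition the rows, so a round costs at most $6\cdot\mathrm{ANON}$. There are fewer than $n^2$ conflicting pairs initially, so none is left after $O(\log n)$ rounds. □

No such bound holds if a user has several valid outputs and needs no certificate. Let the rows be all $n=2^m$ vectors of $\{0,1\}^m$, and require for each user a vector other than its own. An oblivious algorithm needs one query per user. An anonymous algorithm reads one user completely and outputs that user's vector for everyone else. The gap is then at least $n/\log_2n$.
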